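\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\EV}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Sharp Near-Optimality of the $H_2$ Controller for Encrypted Control Systems Under Least Squares Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an encrypted control system with key updates, an attacker must break one key for each state used in system identification.
Teranishi and Kogiso showed that an $H_2$ controller maximizes a surrogate for the error of a least squares attack.
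This study addresses the error itself, whose leading constant is proportional to the trace $J$ of the inverse closed-loop Gramian.
Consider a controllable plant with $n$ states, $m$ independent inputs, and isotropic Gaussian noise, and let $\kappa_2$ be the largest eigenvalue of the Gramian under the $H_2$ controller.
We prove that no stabilizing static gain improves on the $H_2$ value of $J$ by more than $m(1+\ln\kappa_2)$.
The ratio of the optimal value to the $H_2$ value is below $2+\ln\kappa_2$, below $(n-1)/m$ if $m\le n-2$, and equal to one if $m\ge n-1$.
The leading constants are best possible.
Moreover, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time design guarantees an additive loss of $(1-\eta)\ln\kappa_2$ or a ratio of $n^{1-\eta}$ for a fixed $\eta>0$, even for single-input plants.
We also give a reweighted $H_2$ step that never decreases $J$, and a security parameter based on a finite-sample error bound that is asymptotically exact.
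\end{abstract}

\section{Introduction}
\label{sec:introduction}

\IEEEPARstart{H}{omomorphic} encryption lets an untrusted server evaluate a feedback law without seeing the signals or the gain~\cite{kogiso2015,darup2021}.
An eavesdropper who eventually breaks enough ciphertexts can nevertheless identify the closed-loop dynamics.
If the keys are renewed at every step, the cost of this attack is proportional to the number of samples it needs.
A feedback gain that makes identification difficult therefore permits a smaller security parameter.

This connection was formalized in~\cite{teranishi2023a} for a Bayesian attacker.
For a least squares attacker with $N$ consecutive states, Teranishi and Kogiso~\cite{teranishi2023b} measured the estimation error by $n/[(N-1)\tr\Psi]$, where $n$ is the state dimension and $\Psi$ is the closed-loop controllability Gramian.
Their main theorem states that an $H_2$ controller maximizes this quantity.
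The framework was extended to malicious servers in~\cite{teranishi2023c}, and the resulting sample size formula was recently used for post-quantum encrypted control~\cite{park2026}.

The actual error is governed by a different quantity, $J=\tr(\Psi^{-1})$.
This follows from classical asymptotic normality~\cite{anderson1992}, and Zhou and Tu~\cite{zhou2026} proved finite-sample upper bounds of the corresponding order.
Finite-sample lower bounds in terms of the trace of the Gramian appear in~\cite{djehiche2021}.
These studies take the system matrix as given.
On the design side, the study~\cite{ziemann2020} traded control cost against Fisher information.
The study~\cite{fotiadis2025} treated the trace of an inverse observability Gramian under a performance constraint, with norm-based bounds and a local sequential method.
We know of no earlier approximation guarantee or hardness result for maximizing $J$ by state feedback.

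Here we ask how far the $H_2$ gain $F_2$ is from the supremum $J^\ast$ of $J$ over stabilizing static gains, and whether an efficient method can do better.
The theorem in~\cite{teranishi2023b} does not answer this, because the ratio of the actual error to the surrogate can be arbitrarily large.
For controllable plants with $m$ independent inputs and isotropic Gaussian noise, our main result (Theorem~\ref{thm:main}) is
\[
    J^\ast \le J(F_2) + m(1+\ln\kappa_2), \qquad J^\ast/J(F_2) < 2+\ln\kappa_2,
\]
where $\kappa_2$ is the largest eigenvalue of the Gramian under $F_2$.
The state dimension does not appear in these bounds, and the coefficients of $\ln\kappa_2$ cannot be reduced.
We also show that the worst-case ratio in fixed dimensions is exactly $(n-1)/m$ if $m\le n-2$, and one otherwise.

The second result (Theorem~\ref{thm:hard}) is a matching computational limit for single-input plants.
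Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time method reduces the additive guarantee to $(1-\eta)\ln\kappa_2$, or the ratio to $n^{1-\eta}$, for any fixed $\eta>0$.
Thus the $H_2$ controller, which does not maximize the error in general, attains to first order the best worst-case additive guarantee available for such plants.
The closest hardness results known to us concern static output feedback~\cite{lofberg2026,ahmadi2026,liu2026,barkai2026}.
As in~\cite{lofberg2026,liu2026}, we place several small stability conditions at separated frequencies of one polynomial.
Our problem has full state feedback and is always feasible, so it requires a robust form of this construction and a way to convert it into a gap in $J$.

Section~\ref{sec:preliminaries} fixes notation and the encrypted control system.
Section~\ref{sec:security} specifies the attacker and the meaning of security.
Section~\ref{sec:design} proves the results on the controller and derives a security parameter.
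Section~\ref{sec:example} evaluates them on two plants, and Section~\ref{sec:conclusions} lists open questions.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Notation}

The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean (or spectral) norm and the Frobenius norm, and $a_+\coloneqq\max\{a,0\}$.
For symmetric $d\times d$ matrices $Y$ and $X>0$, let $\mu_i(Y,X)$ be the $i$th largest eigenvalue of $X^{-1}Y$, and let $\mu_i(Y)\coloneqq\mu_i(Y,I)$.
If $H\in\R^{d\times(d-e)}$ has full column rank, the Courant--Fischer theorem~\cite{horn2013} gives
\begin{equation}
    \mu_{i+e}(Y,X) \le \mu_i(H^\top YH,H^\top XH) \le \mu_i(Y,X), \qquad 1\le i\le d-e.
    \label{eq:interlace}
\end{equation}

For a random matrix $Y$, write $\|Y\|_{(p)}\coloneqq(\EV\|Y\|_F^p)^{1/p}$.
If the entries of $Y$ are centered quadratic forms in a Gaussian vector, then
\begin{equation}
    \|Y\|_{(4)}^4\le 15\|Y\|_{(2)}^4, \qquad \|Y\|_{(6)}\le 5\|Y\|_{(2)}.
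    \label{eq:moments}
\end{equation}
Indeed, a scalar form $\sum_i c_i(g_i^2-1)$ with independent standard Gaussian $g_i$ has variance $2\sum c_i^2$ and fourth moment $48\sum c_i^4+12(\sum c_i^2)^2$.
Its $L^6$ norm is at most five times its $L^2$ norm by hypercontractivity~\cite[Ch.~5]{janson1997}.
Both bounds pass to matrices by the triangle inequality applied to $\sum_{i,j}Y_{ij}^2$.

The closed unit disk is $\D$.
For a polynomial $q$, $\|q\|$ is the norm of its coefficient vector and $\|q\|_\infty\coloneqq\max_{\D}|q|$, so that $\|q\|\le\|q\|_\infty\le\sqrt{\deg q+1}\,\|q\|$.

\subsection{Encrypted control}

We adopt the model of~\cite{teranishi2023b}.
The plant and controller are
\[
    x_{t+1}=A_px_t+B_pu_t+w_t, \qquad u_t=Fx_t,
\]
where $x_t\in\R^n$, $u_t\in\R^m$, and $x_0,w_0,w_1,\dots$ are independent $\mathcal{N}(0,\sigma^2I)$ vectors with $\sigma>0$.
Throughout, $(A_p,B_p)$ is controllable and $\rank B_p=m\ge1$.
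The controller is evaluated with updatable homomorphic encryption of $\lambda$ bit security.
Keys of different time steps give no information about one another, and quantization errors are neglected.
The closed loop is then
\begin{equation}
    x_{t+1}=Ax_t+w_t, \qquad A=A_p+B_pF.
    \label{eq:system}
\end{equation}

Let $\F$ be the set of gains for which $A$ is Schur stable.
For $F\in\F$, the Gramian $\Psi=\Psi(F)\ge I$ solves $\Psi=A\Psi A^\top+I$.
Define
\[
    J(F)\coloneqq\tr(\Psi(F)^{-1}), \qquad \kappa(F)\coloneqq\mu_1(\Psi(F)), \qquad J^\ast\coloneqq\sup_{F\in\F}J(F).
\]

\section{Attack Scenario and Security Definition}
\label{sec:security}

This section recalls the attack of~\cite{teranishi2023b} and states security in terms of its actual error.

\subsection{Attack scenario}

\begin{definition}
\label{def:attack}
    Fix $t_s>0$.
    For a sample size $N\ge n+1$, let $t_f=t_s+N-1$.
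    The attacker deciphers $x_{t_s},\dots,x_{t_f}$ and computes $\hat{A}=X_fX_p^\top(X_pX_p^\top)^{-1}$, where $X_p=[x_{t_s}\ \cdots\ x_{t_f-1}]$ and $X_f=[x_{t_s+1}\ \cdots\ x_{t_f}]$.
    The estimation error is $\epsilon(N,F)\coloneqq n^{-2}\|\hat{A}-A\|_F^2$.
\end{definition}

The inverse exists almost surely.
Since $\epsilon$ is invariant under scaling of the trajectory, we set $\sigma=1$.

\subsection{Security of encrypted control system}

An attacker who performs $\Upsilon$ operations per second needs the time $\tau(N,\lambda)\coloneqq2^\lambda N/\Upsilon$ to decipher $N$ states.

\begin{definition}
\label{def:security}
    Given an acceptable error $\gamma_c>0$ and a defense period $\tau_c>0$, the system is secure if $\tau(N,\lambda)>\tau_c$ for every $N\ge n+1$ with $\EV[\epsilon(N,F)]<\gamma_c$.
\end{definition}

A lower bound on $\EV[\epsilon(N,F)]$ is called a sample identifying complexity.
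Definition~\ref{def:security} is the definition in~\cite{teranishi2023a,teranishi2023b} with the tightest such bound, namely the expectation itself.

\section{Encrypted Control System Design}
\label{sec:design}

This section first reduces the design to the maximization of $J$.
It then compares the $H_2$ controller with the optimum and with polynomial-time methods, and finally determines a security parameter.

\subsection{Sample identifying complexity}

The constant in the following lemma is classical~\cite{anderson1992}, and inverse moment bounds like the one in its proof go back at least to~\cite{findley2002}.
We give a proof because we need an explicit lower bound for every $N$.

\begin{lemma}
\label{lem:sic}
    Let $F\in\F$ and $\beta(F)\coloneqq8\sqrt{\kappa(F)}\tr\Psi(F)$.
    For all $N\ge n+1$,
    \begin{equation}
        \EV[\epsilon(N,F)]\ge\frac{J(F)}{n\left(\sqrt{N-1}+\beta(F)\right)^2}.
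        \label{eq:sic}
    \end{equation}
    Moreover, $N\,\EV[\epsilon(N,F)]\to J(F)/n$ as $N\to\infty$.
\end{lemma}

\begin{proof}
    Let $T=N-1$, $R=\sum x_tx_t^\top$, and $Z=\sum w_tx_t^\top$, with sums over $t_s\le t<t_f$.
    Then $\Delta\coloneqq\hat{A}-A=ZR^{-1}$.
    The covariance of $x_t$ lies between $I$ and $\Psi$ and tends to $\Psi$.
    Hence $\bar{R}\coloneqq\EV R$ satisfies $TI\le\bar{R}\le T\Psi$ and $\bar{R}/T\to\Psi$.
    Because $w_t$ is independent of $x_0,\dots,x_t$, we have $\EV[Z^\top Z]=n\bar{R}$.
    Thus $Y\coloneqq Z\bar{R}^{-1}$ satisfies
    \begin{equation}
        \|Y\|_{(2)}^2=n\tr(\bar{R}^{-1})\ge nJ(F)/T, \qquad T\|Y\|_{(2)}^2\to nJ(F).
        \label{eq:leading}
    \end{equation}

    The inequality $A\Psi A^\top=\Psi-I\le(1-1/\kappa)\Psi$ implies $\|\Psi^{-1/2}\EV[x_sx_t^\top]\Psi^{-1/2}\|\le(1-1/\kappa)^{|s-t|/2}$.
    In an orthonormal eigenbasis of $\Psi$, the Gaussian fourth moment formula therefore gives
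    \[
        \operatorname{Var}(R_{ij})\le2\mu_i(\Psi)\mu_j(\Psi)\sum_{s,t}(1-1/\kappa)^{|s-t|}\le4\kappa T\mu_i(\Psi)\mu_j(\Psi).
    \]
    So $\|R-\bar{R}\|_{(2)}\le2\sqrt{\kappa T}\tr\Psi$, and $H\coloneqq\bar{R}^{-1}(R-\bar{R})$ satisfies $\|H\|_{(2)}\le2\sqrt{\kappa/T}\tr\Psi$.
    From $Y=\Delta R\bar{R}^{-1}$ we get $\|Y\|_F^2=\tr(\Delta^\top Y(I+H))$.
    The Cauchy--Schwarz inequality and \eqref{eq:moments} yield
    \[
        \|Y\|_{(2)}^2\le\|\Delta\|_{(2)}\left(\|Y\|_{(2)}+\|Y\|_{(4)}\|H\|_{(4)}\right)\le\|\Delta\|_{(2)}\|Y\|_{(2)}\left(1+\beta/\sqrt{T}\right).
    \]
    Together with \eqref{eq:leading}, this proves \eqref{eq:sic}.

    For the limit, split the first $bn$ columns of $X_p$ into $b=\lfloor T/n\rfloor$ square blocks $X_1,\dots,X_b$.
    Minkowski's determinant inequality and the AM--GM inequality give $\det(R/b)\ge\prod_j|\det X_j|^{2/b}$.
    Each $|\det X_j|$ is the product of the distances from its columns to the span of its preceding columns.
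    Given the past, each distance is at least $|\nu+g|$ for a known $\nu$ and a standard Gaussian $g$.
    For $0<s\le1/2$ we have $\EV|\nu+g|^{-s}\le\EV|g|^{-s}\le c^{2s}$, where $c=\EV|g|^{-1/2}<\infty$.
    Successive conditioning with $s=24/b$ gives $\EV[\det(R/b)^{-12}]\le c^{48n}$ for $b\ge48$.

    Every moment of $\tr(R/b)$ is bounded in $T$, and $\|(R/b)^{-1}\|\le(\tr(R/b))^{n-1}/\det(R/b)$.
    Hence $\|R^{-1}\|_{(6)}=O(1/T)$.
    Since $\Delta-Y=-Y(R-\bar{R})R^{-1}$, H\"older's inequality and \eqref{eq:moments} give $\|\Delta-Y\|_{(2)}=O(1/T)$.
    The limit now follows from \eqref{eq:leading}.
\end{proof}

\begin{remark}
    Since $J/n\ge n/\tr\Psi$, the surrogate in~\cite[Lemma~1]{teranishi2023b} is a lower bound to leading order.
    It can fail for finite $N$, because its proof treats the regressors as independent of the noise.
    For $n=1$ and $A=0$, the regressor vector is spherically symmetric, and
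    \[
        \EV[\epsilon]=\frac{T-1}{T(T+2)}+\frac{1}{T(T-2)}<\frac{1}{T} \qquad (T=N-1>4),
    \]
    whereas the surrogate equals $1/T$.
    We do not use that lemma.
\end{remark}

\subsection{Optimal controller}

By Lemma~\ref{lem:sic}, maximizing the asymptotic error of the attacker is equivalent to maximizing $J$.
We start with a standard fact on weighted $H_2$ control.

\begin{lemma}
\label{lem:h2}
    For $Q>0$, $\tr(Q\Psi(F))$ has a unique minimizer $F_Q\in\F$.
    It is characterized by $B_p^\top PA=0$, where $P=A^\top PA+Q$.
    Furthermore, $\rank(\Psi(F_Q)-I)\le n-m$.
\end{lemma}

\begin{proof}
    On a sublevel set, $\Psi$ is bounded, and so is $F$ because $AA^\top\le\Psi$ and $\rank B_p=m$.
    A limit point satisfies the Lyapunov equation with $\Psi\ge I$ and is thus stabilizing.
    Hence a minimizer exists.
    For $F,F+\Delta\in\F$ with Gramians $\Psi,\Psi'$, the Lyapunov equations give
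    \[
        \tr(Q\Psi')-\tr(Q\Psi)=2\tr(\Delta^\top B_p^\top PA\Psi')+\tr(\Delta^\top B_p^\top PB_p\Delta\Psi').
    \]
    Small $\Delta$ show that $B_p^\top PA=0$ is necessary.
    The last term is positive for $\Delta\ne0$, which shows sufficiency and uniqueness.
    Finally, $B_p^\top PA=0$ implies $\rank A\le n-m$, and $\Psi-I=A\Psi A^\top$.
\end{proof}

The controller of~\cite{teranishi2023b} is $F_2\coloneqq F_I$, and we write $\kappa_2\coloneqq\kappa(F_2)$.
The next lemma is the key estimate.
It bounds the value of every gain by the spectrum of a single Gramian.

\begin{lemma}
\label{lem:compare}
    Let $F,F'\in\F$ and $\mu_i=\mu_i(\Psi(F))$.
    Then
    \begin{equation}
        J(F')\le J(F)+\sum_{i=1}^m\left(1-\frac{1}{\mu_i}+\ln\mu_i\right).
        \label{eq:compare}
    \end{equation}
\end{lemma}

\begin{proof}
    Write $\Psi=\Psi(F)$, $\Psi'=\Psi(F')$, and $a_i=\mu_i(\Psi,\Psi')$.
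    Since $\Psi'\ge I$, we have $a_i\le\mu_i$.
    Choose a basis with $v_i^\top\Psi'v_j=\delta_{ij}$ and $v_i^\top\Psi v_j=a_i\delta_{ij}$.
    Then $\Psi'^{-1}=\sum v_iv_i^\top$ and $\Psi^{-1}=\sum a_i^{-1}v_iv_i^\top$.

    Let $d$ be the number of $a_i$ exceeding one, and let $\mathcal{Z}=\operatorname{span}\{v_1,\dots,v_d\}$.
    Let $X$ and $Y$ be the compressions of $\Psi'$ and $\Psi$ to $\mathcal{Z}$ in an orthonormal basis.
    Then $I\le X<Y$, $\mu_i(Y,X)=a_i$, and
    \begin{equation}
        J(F')-J(F)\le\sum_{i=1}^d\|v_i\|^2(1-a_i^{-1})=\tr X^{-1}-\tr Y^{-1}.
        \label{eq:step1}
    \end{equation}

    The subspace $\mathcal{Z}\cap\ker B_p^\top$ has dimension $d-e$ for some $e\le m$.
    Let the columns of $U$ be an orthonormal basis of it, and put $X_0=U^\top\Psi'U$ and $Y_0=U^\top\Psi U$.
    Empty determinants are one and empty traces are zero.
    By \eqref{eq:interlace} and $X\ge I$,
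    \begin{equation}
        \tr X^{-1}\le\tr X_0^{-1}+e, \qquad \tr Y^{-1}\ge\tr Y_0^{-1}+\sum_{i=1}^e\mu_i^{-1}.
        \label{eq:step2}
    \end{equation}

    Because $U^\top B_p=0$, both closed-loop matrices have the same product with $U^\top$.
    With $H=A_p^\top U$, the two Lyapunov equations give
    \[
        X_0-I=H^\top\Psi'H, \qquad Y_0-I=H^\top\Psi H.
    \]
    As $Y_0-X_0>0$, the matrix $H$ has full column rank, and so $X_0>I$.
    Applying \eqref{eq:interlace} to $(\Psi,\Psi')$ and to $(Y,X)$, we obtain
    \[
        \frac{\det(Y_0-I)}{\det(X_0-I)}\le\prod_{i=1}^{d-e}a_i\le\prod_{i=1}^{d}a_i, \qquad \frac{\det Y_0}{\det X_0}\ge\prod_{i=e+1}^{d}a_i.
    \]
    Dividing these inequalities yields $\ln\det(I-Y_0^{-1})-\ln\det(I-X_0^{-1})\le\sum_{i\le e}\ln a_i$.

    For $1<x\le y$ we have $\ln(1-1/y)-\ln(1-1/x)\ge1/x-1/y$.
    Apply this with $x=\mu_i(X_0)$ and $y=\mu_i(Y_0)$, and sum over $i$, to get
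    \begin{equation}
        \tr X_0^{-1}-\tr Y_0^{-1}\le\sum_{i=1}^e\ln a_i\le\sum_{i=1}^e\ln\mu_i.
        \label{eq:step3}
    \end{equation}
    Combining \eqref{eq:step1}--\eqref{eq:step3} gives \eqref{eq:compare} with $e$ in place of $m$.
    The remaining summands are nonnegative.
\end{proof}

The following plants will show that the resulting guarantees cannot be improved.

\begin{lemma}
\label{lem:family}
    Let $\ell\ge1$, $\alpha,a\in(0,1)$, $c=\sum_{i=0}^\ell\alpha^{2i}$, and $M=\sqrt{ac}/(1-a)$.
    Consider the single-input plant with $n=\ell+2$ states $(y_0,\dots,y_\ell,\xi)$ and, apart from the noise, the updates
    \begin{equation}
        y_0^+=u, \qquad y_i^+=\alpha y_{i-1}\ \ (1\le i\le\ell), \qquad \xi^+=M(u+\alpha^{-\ell}y_\ell).
        \label{eq:family}
    \end{equation}
    This plant is controllable, its $H_2$ controller is $u=-a\alpha^{-\ell}y_\ell$, and
    \[
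        J(F_2)\le a^{-2}, \qquad J(0)\ge(\ell+1)(1-\alpha^2), \qquad \kappa_2\le nc+M^2c\,\alpha^{-2\ell}.
    \]
\end{lemma}

\begin{proof}
    The transfer functions from $u$ to the states are $\alpha^iz^{-i-1}$ and $M(z^{-1}+z^{-\ell-2})$.
    They are linearly independent, so the plant is controllable.
    Put $v=\alpha^{-\ell}y_\ell$ and $c_i=\sum_{j\le i}\alpha^{2j}$.
    In the steady state under any $F\in\F$, we have $\EV y_i^2=\alpha^{2i}\EV u^2+c_i$, and hence $\EV v^2=\EV u^2+c\alpha^{-2\ell}$.
    Up to additive constants independent of $F$,
    \[
        \tr\Psi=c\,\EV u^2+M^2\EV(u+v)^2=(c+2M^2)\EV u^2+2M^2\EV[uv]=(M^2/a)\EV(u+av)^2,
    \]
    where the last step uses $M^2(1+a^2)/a=c+2M^2$.
    The law $u=-av$ closes a cycle with loop gain $-a$.
    It is therefore stabilizing and equals $F_2$.

    Under this law the $y_i$ are uncorrelated, and $\EV u^2=a^2c\alpha^{-2\ell}/(1-a^2)$.
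    By \eqref{eq:interlace} and $\Psi\ge I$,
    \[
        J(F_2)\le1+\sum_{i=0}^\ell\frac{1}{\EV y_i^2}\le1+\frac{c\alpha^{-2\ell}}{\EV u^2}=a^{-2}.
    \]
    For $F=0$, the Gramian is diagonal with entries $c_0,\dots,c_\ell$ and $1+M^2c\alpha^{-2\ell}$.
    The last two claims follow from $c_i\le c\le(1-\alpha^2)^{-1}$ and $\kappa_2\le\tr\Psi(F_2)\le\tr\Psi(0)$.
\end{proof}

We can now state the optimality of the $H_2$ controller with respect to the actual error.

\begin{theorem}
\label{thm:main}
    Let $(A_p,B_p)$ be controllable with $\rank B_p=m$.
    \begin{enumerate}
        \item The $H_2$ gain satisfies
        \begin{equation}
            J^\ast-J(F_2)\le m\left(1-\kappa_2^{-1}+\ln\kappa_2\right), \qquad \frac{J^\ast}{J(F_2)}<2+\ln\kappa_2.
            \label{eq:main}
        \end{equation}
        \item If $m\ge n-1$, then $J(F_2)=J^\ast$. If $m\le n-2$, then $J^\ast/J(F_2)<(n-1)/m$.
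        \item For every $m$ and $\eta\in(0,1)$, some plant with $m$ inputs satisfies both $J^\ast-J(F_2)\ge(1-\eta)m(1+\ln\kappa_2)$ and $J^\ast/J(F_2)\ge(1-\eta)(2+\ln\kappa_2)$.
        For every $m\le n-2$, the supremum of $J^\ast/J(F_2)$ over plants of these dimensions is $(n-1)/m$.
    \end{enumerate}
\end{theorem}

\begin{proof}
    1) The first inequality is Lemma~\ref{lem:compare} with $F=F_2$, because $1-1/\mu+\ln\mu$ is increasing.
    By Lemma~\ref{lem:h2}, $\Psi(F_2)$ has at least $m$ eigenvalues equal to one.
    Hence $J(F_2)\ge m$, and the second inequality follows.

    2) If $m=n$, then $\Psi(F_2)=I$ and $J(F_2)=n=J^\ast$.
    Otherwise, let $t=\tr\Psi(F_2)-n\ge0$.
    For any $F\in\F$, the eigenvalues $\nu_i\ge0$ of $\Psi(F)-I$ sum to at least $t$.
    Thus $n-J(F)=\sum\nu_i/(1+\nu_i)\ge t/(1+t)$.
    For $F_2$, at most $n-m$ of the $\nu_i$ are nonzero, and they sum to $t$.
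    The arithmetic--harmonic mean inequality then gives the second of the bounds
    \begin{equation}
        J^\ast\le n-1+\frac{1}{1+t}, \qquad J(F_2)\ge m+\frac{(n-m)^2}{n-m+t}\ge m+\frac{1}{1+t}.
        \label{eq:certificate}
    \end{equation}
    The bounds coincide if $m=n-1$.
    Their ratio is less than $(n-1)/m$ if $m\le n-2$.

    3) By the characterization in Lemma~\ref{lem:h2}, the $H_2$ gain of a direct sum of plants is the direct sum of their $H_2$ gains.
    For $m$ copies of \eqref{eq:family},
    \[
        J^\ast\ge m(\ell+1)(1-\alpha^2), \qquad J(F_2)\le ma^{-2}, \qquad \ln\kappa_2\le\ell\ln\alpha^{-2}+O(1)
    \]
    as $\ell\to\infty$ with $a$ and $\alpha$ fixed.
    Choose $a$ and $\alpha$ so close to one that $a^2(1-\alpha^2)>(1-\eta)\ln\alpha^{-2}$.
    The first claim then holds for large $\ell$.

    For the second claim, take \eqref{eq:family} with $\ell=n-m-1$, and append $m-1$ scalar plants $x^+=u$.
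    Then
    \[
        \frac{J^\ast}{J(F_2)}\ge\frac{(n-m)(1-\alpha^2)+m-1}{a^{-2}+m-1},
    \]
    which tends to $(n-1)/m$ as $\alpha\to0$ and $a\to1$.
\end{proof}

The $H_2$ gain is thus suboptimal for some plants in every dimension with $m\le n-2$.
It can be refined by changing the weight.
The following step is an instance of the convex--concave procedure~\cite{yuille2003}, which~\cite{fotiadis2025} applied to an inverse observability Gramian.

\begin{proposition}
\label{prop:reweight}
    For $F\in\F$, let $F^+\coloneqq F_Q$ with $Q=\Psi(F)^{-2}$.
    Then $J(F^+)>J(F)$ unless $F^+=F$.
    Consequently, $J^\ast=\sup_{Q>0}J(F_Q)$, and any maximizer of $J$ is the $H_2$ gain for the weight given by its own inverse squared Gramian.
\end{proposition}

\begin{proof}
    The function $\Psi\mapsto\tr(\Psi^{-1})$ is convex with gradient $-\Psi^{-2}$.
    Hence $J(F^+)-J(F)\ge\tr(Q\Psi(F))-\tr(Q\Psi(F^+))$.
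    By Lemma~\ref{lem:h2}, the right-hand side is positive unless $F^+=F$.
\end{proof}

Every iterate started at $F_2$ inherits the guarantees of Theorem~\ref{thm:main}, and \eqref{eq:compare} bounds its distance from $J^\ast$.
We do not claim that the iterates approach $J^\ast$.

\subsection{Limit of polynomial-time design}

We next show that no efficient method has a substantially better worst-case guarantee for single-input plants.
The reduction is from positive one-in-three satisfiability, which is NP-complete~\cite{schaefer1978,garey1979}.
An instance is a set of triples of distinct indices in $\{1,\dots,r\}$.
It is satisfiable if there are signs $s_j\in\{\pm1\}$ with $1+s_a+s_b+s_c=0$ for every triple $\{a,b,c\}$.
Unused variables may be added, so $r$ can be assumed to exceed any fixed constant.

A sign is encoded by the absence of zeros of
\[
    G(v;c,y)\coloneqq\frac{c+y}{2}(1+v)^5+\frac{c-y}{2}(1-v)^5=c(1+10v^2+5v^4)+y(5v+10v^3+v^5).
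\]
For $|v|\le1$, we have $|G(v;c,y)-c|\le31|v|\max\{|c|,|y|\}$.
Let $\Omega\coloneqq\{\theta\in\mathbb{C}\mid-1\le\operatorname{Re}\theta\le0,\ |\operatorname{Im}\theta|\le4\}$.

\begin{lemma}
\label{lem:gadget}
    There is an absolute constant $\delta>0$ with the following property.
    Let $c,y\in\D$, and suppose that an entire function without zeros in $\Omega$ is within $\delta$ of $\theta\mapsto G(\frac45e^\theta;c,y)$ on $\Omega$.
    Then $|y-c|<1/10$ or $|y+c|<1/10$.
\end{lemma}

\begin{proof}
    Let $K$ be the compact set of $(c,y)\in\D^2$ with $|y-c|\ge1/10$ and $|y+c|\ge1/10$.
    For $(c,y)\in K$, the solutions of $\chi^5=-(c+y)/(c-y)$ satisfy $1/2<|\chi|<2$.
    Their arguments are spaced by $2\pi/5$, so one of them has an argument $\varphi$ with $\pi/5\le|\varphi|\le2\pi/5$.
    The point $v=(1-\chi)/(1+\chi)$ is a zero of $G$, and
    \[
        |v|^2=\frac{|\chi|+|\chi|^{-1}-2\cos\varphi}{|\chi|+|\chi|^{-1}+2\cos\varphi}\in[0.105,\,0.604].
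    \]
    Hence $4/(5e)<|v|<4/5$.
    So $G(\frac45e^\theta;c,y)$, which does not vanish identically, has a zero in the interior of $\Omega$.
    If no $\delta$ existed, compactness of $K$ would give zero-free functions converging uniformly on $\Omega$ to such a function.
    This contradicts Hurwitz's theorem.
\end{proof}

Put $h=32r^3$ and $D=20h+1$.
For $j=1,\dots,r$, define the polynomials
\begin{equation}
    v_j(\omega)\coloneqq\frac45\left[\omega^2-\frac{(\omega^2-2j\omega/r+1)^2}{16}\right]^h=\frac45\,\omega^{2h}\left[1-\frac14\left(\frac{\omega+\omega^{-1}}{2}-\frac{j}{r}\right)^2\right]^h.
    \label{eq:peak}
\end{equation}
On the unit circle, the last bracket lies in $[0,1]$.
Of the brackets for two distinct indices, one is at most $1-1/(16r^2)$.
By the maximum principle, $|v_j|\le4/5$ and $|v_iv_j|\le e^{-2r}$ on $\D$ for $i\ne j$.
In particular,
\begin{equation}
    \text{at each point of $\D$, at most one $|v_j|$ exceeds $e^{-r}$.}
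    \label{eq:separate}
\end{equation}

For $y=(y_0,\dots,y_r)\in\mathbb{C}^{r+1}$, let
\[
    p_y(\omega)\coloneqq y_0+\sum_{j=1}^r\left[G(v_j(\omega);y_0,y_j)-y_0\right].
\]
This polynomial has degree less than $D$ and is linear in $y$.
Let $\mathcal{Y}$ be the space of real $y$ with $y_0+y_a+y_b+y_c=0$ for every triple.
For integers $k,L\ge1$, define the spaces of real polynomials
\[
    \mathcal{U}\coloneqq\{p_y(z^L)\mid y\in\mathcal{Y}\}, \qquad \mathcal{V}_k\coloneqq\mathcal{U}+z\,\mathcal{U}+\dots+z^{k-1}\mathcal{U}.
\]

\begin{lemma}
\label{lem:subspace}
    There are absolute integer constants $C,C_0\ge2$ and $r_0$ such that the following holds for $r\ge r_0$, $k\ge1$, and $L=C_0k$.
    \begin{enumerate}
        \item If the instance is satisfiable, then $\mathcal{U}$ contains a polynomial without zeros in $\D$.
        \item If it is not, then $\|f\|_\infty\le C\|f-g\|_\infty$ for every polynomial $f$ without zeros in $\D$ and every $g\in\mathcal{V}_{k+1}$.
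    \end{enumerate}
\end{lemma}

\begin{proof}
    1) Take $y=(1,s_1,\dots,s_r)\in\mathcal{Y}$, so that $G(v;y_0,y_j)=(1+s_jv)^5$.
    By \eqref{eq:separate}, $|p_y|\ge5^{-5}-31re^{-r}$ on $\D$.
    This is positive for large $r$.

    2) Write $g(z)=p_{y(z)}(z^L)$, where $y(z)$ is a polynomial of degree at most $k$ with coefficients in $\mathcal{Y}$.
    The case $y(z)\equiv0$ is trivial.
    Otherwise, scale $f$ and $g$ together so that $\max_{0\le j\le r}\|y_j\|_\infty=1$.
    Let this maximum be attained at $\zeta$ with $|\zeta|=1$.
    By \eqref{eq:separate}, $\|g\|_\infty\le27$ for large $r$.
    If $\|f-g\|_\infty\ge\delta/3$, the claim holds for any $C\ge1+81/\delta$.
    We assume $\|f-g\|_\infty<\delta/3$ and construct a satisfying assignment.

    Fix $j\ge1$.
    Choose $\omega_j$ with $\omega_j^{2h}=1$ whose argument is within $\pi/(2h)$ of $\arccos(j/r)$.
    Choose $\zeta_j$ with $\zeta_j^L=\omega_j$ and $|\zeta_j-\zeta|\le\pi/L$.
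    For $\theta\in\Omega$, the point $z(\theta)=\zeta_je^{\theta/(2hL)}$ lies in $\D$ and within $4/L$ of $\zeta$.
    Bernstein's inequality $\|y_i'\|_\infty\le k\|y_i\|_\infty$ gives $|y_i(z(\theta))-y_i(\zeta)|\le4/C_0$ for all $i$.

    Moreover, $\omega=z(\theta)^L$ satisfies $\omega^{2h}=e^\theta$ and $(\omega+\omega^{-1})/2=j/r+O(1/h)$.
    Here and below the implied constants are absolute.
    By \eqref{eq:peak}, $v_j(\omega)=\frac45e^\theta+O(1/h)$.
    For large $r$, \eqref{eq:separate} then gives $|v_i(\omega)|\le e^{-r}$ for $i\ne j$.
    Therefore, uniformly on $\Omega$,
    \[
        \left|g(z(\theta))-G\!\left(\tfrac45e^\theta;y_0(\zeta),y_j(\zeta)\right)\right|\le31re^{-r}+O(1/h)+128/C_0.
    \]
    Choose $C_0$ and $r_0$ so that the right-hand side is at most $2\delta/3$.
    Lemma~\ref{lem:gadget}, applied to $f(z(\theta))$, yields a sign $s_j$ with $|y_j(\zeta)-s_jy_0(\zeta)|<1/10$.

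    This holds for every $j\ge1$, and $\max_{j\ge0}|y_j(\zeta)|=1$, so $|y_0(\zeta)|\ge9/10$.
    For each triple, the equation $y_0(\zeta)+y_a(\zeta)+y_b(\zeta)+y_c(\zeta)=0$ now implies $|1+s_a+s_b+s_c|<1/3$.
    This integer is therefore zero, and the instance is satisfiable, a contradiction.
\end{proof}

The next lemma turns these alternatives into a gap in $J^\ast$.
Fix a rational $\alpha\in(0,1)$, let $L=C_0k$ and $n=LD$, and identify $\R^n$ with the real polynomials of degree less than $n$.
The spaces $z^i\mathcal{U}$, $0\le i<L$, lie in $\R^n$.
They are mutually orthogonal because their exponents belong to different classes modulo $L$.
Let $\Pi_i$ be the orthogonal projection onto $z^i\mathcal{U}$, and let $\Pi=I-\sum_{i<k}\Pi_i$ be that onto $\mathcal{V}_k^\perp$.
With the standard basis $e_0,\dots,e_{n-1}$ and the shift $Se_i=e_{i+1}$, $Se_{n-1}=0$, define
\begin{equation}
    \Gamma\coloneqq\Pi+n^{-2}\sum_{i=0}^{k-1}\alpha^{k-i}\Pi_i, \qquad A_p\coloneqq\Gamma^{-1}S\Gamma, \qquad B_p\coloneqq\Gamma^{-1}e_0.
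    \label{eq:hardplant}
\end{equation}
This pair is rational and controllable, and $A_p$ is nilpotent.
It can be computed in time polynomial in $r$ and $k$.

\begin{lemma}
\label{lem:gap}
    For all sufficiently large $r$ and all $k\ge1$, the plant \eqref{eq:hardplant} satisfies $\ln\kappa_2\le k\ln\alpha^{-2}+6\ln n$.
    If the instance is satisfiable, then $J^\ast\ge k(1-\alpha^2)$.
    Otherwise, $J^\ast\le1+2D(1+\ln n)$.
\end{lemma}

\begin{proof}
    Since $\|\Gamma\|\le1$ and $\|\Gamma^{-1}\|\le n^2\alpha^{-k}$,
    \[
        \kappa_2\le\tr\Psi(0)=\sum_{t<n}\|\Gamma^{-1}S^t\Gamma\|_F^2\le n^6\alpha^{-2k}.
    \]

    For a gain $F$, put $\tilde{F}=F\Gamma^{-1}$, $\tilde{A}=S+e_0\tilde{F}$, and $f(z)=\det(I-z\tilde{A})=1-\sum_{i<n}\tilde{F}_iz^{i+1}$.
    Stabilizing gains correspond bijectively to real polynomials $f$ of degree at most $n$ with $f(0)=1$ and no zero in $\D$.
    The matrix $\Sigma=\Gamma\Psi\Gamma$ satisfies $\Sigma=\tilde{A}\Sigma\tilde{A}^\top+\Gamma^2$.
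    For $q\in\R^n$, let $q_t=(\tilde{A}^\top)^tq$.
    Then
    \begin{equation}
        J(F)=\tr(\Gamma^2\Sigma^{-1}), \qquad q^\top\Sigma q=\sum_{t\ge0}\|\Gamma q_t\|^2\ge\sum_{t\ge0}\|\Pi q_t\|^2, \qquad q_t=zq_{t+1}+q_t(0)f.
        \label{eq:poly}
    \end{equation}

    \emph{Satisfiable case.}
    By Lemma~\ref{lem:subspace}, we can choose a stabilizing $f\in\mathcal{U}$.
    Then $\tilde{A}^\top$ maps $z^if$ to $z^{i-1}f$ for $1\le i<k$, and maps $f$ to zero.
    The vectors $z^if$, $i<k$, are orthogonal eigenvectors of $\Gamma$.
    Hence they are $\Sigma$-orthogonal, and $(z^if)^\top\Sigma(z^if)=\|\Gamma z^if\|^2\sum_{t\le i}\alpha^{2t}$.
    Extending them to a $\Sigma$-orthogonal basis gives
    \[
        J(F)\ge\sum_{i<k}\frac{\|\Gamma z^if\|^2}{(z^if)^\top\Sigma(z^if)}\ge k(1-\alpha^2).
    \]

    \emph{Unsatisfiable case.}
    Let $F\in\F$ be arbitrary.
    Since $\Gamma^2\le\Pi+n^{-4}(I-\Pi)$, it suffices to show
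    \begin{equation}
        n^{-4}\tr((I-\Pi)\Sigma^{-1})\le1, \qquad \tr(\Pi\Sigma^{-1})\le2D(1+\ln n).
        \label{eq:two}
    \end{equation}

    By \eqref{eq:poly}, $q_t(0)f$ is within Euclidean distance $\|\Pi q_t\|+\|\Pi q_{t+1}\|$ of $\mathcal{V}_k+z\mathcal{V}_k=\mathcal{V}_{k+1}$.
    Lemma~\ref{lem:subspace} therefore gives
    \[
        \|q_t(0)f\|\le C\sqrt{n+1}\left(\|\Pi q_t\|+\|\Pi q_{t+1}\|\right).
    \]
    Iterating \eqref{eq:poly} gives $q=z^kq_k+\sum_{t<k}z^tq_t(0)f$.
    Project this identity onto $\mathcal{V}_k$ in the space of all real polynomials.
    As $2k\le L$, the space $z^k\mathcal{V}_k$ is orthogonal to $\mathcal{V}_k$, and so
    \[
        \|(I-\Pi)q\|\le\|\Pi q_k\|+\sum_{t<k}\|q_t(0)f\|\le3C\sqrt{n+1}\sum_{t\le k}\|\Pi q_t\|\le3Cn\,(q^\top\Sigma q)^{1/2}.
    \]
    Thus $I-\Pi\le9C^2n^2\Sigma$, which proves the first bound in \eqref{eq:two} once $n\ge9C^2$.

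    For the second bound, write $q=\sum_{i<L}z^iq^{[i]}$, where each $q^{[i]}$ is a polynomial in $z^L$ with $D$ coefficients.
    Then
    \[
        \|\Pi q\|^2=\sum_{i<k}\dist(q^{[i]},\mathcal{U})^2+\sum_{k\le i<L}\|q^{[i]}\|^2.
    \]
    For $0\le t<L/2$, let $\mathcal{N}_t$ consist of those $q$ with $q^{[i]}=q^{[k+i]}=0$ for $0\le i<t$.
    Its codimension is at most $2tD$.
    If $t\ge1$ and $q\in\mathcal{N}_t$, then $q_1=q/z\in\mathcal{N}_{t-1}$, and the last display shows $\|\Pi q_1\|=\|\Pi q\|$.
    By \eqref{eq:poly}, $q^\top\Sigma q\ge(t+1)\|\Pi q\|^2$ on $\mathcal{N}_t$.
    The Courant--Fischer theorem gives $\mu_{2tD+1}(\Pi,\Sigma)\le1/(t+1)$.
    Summing the eigenvalues in groups of $2D$ proves the second bound.
\end{proof}

\begin{theorem}
\label{thm:hard}
    Fix $\eta\in(0,1)$.
    Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm, given a controllable rational pair $(A_p,B_p)$ with $m=1$ and $A_p$ nilpotent, always returns a rational $F\in\F$ satisfying at least one of
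    \begin{equation}
        J(F)\ge J^\ast-(1-\eta)\ln\kappa_2, \qquad J(F)\ge\frac{J^\ast}{n^{1-\eta}}, \qquad J(F)\ge\frac{J^\ast}{(2+\ln\kappa_2)^{1-\eta}}.
        \label{eq:hard}
    \end{equation}
\end{theorem}

\begin{proof}
    Choose a rational $\alpha\in(0,1)$ with $(1-\eta)\ln\alpha^{-2}<1-\alpha^2$.
    Let $b=\lceil6/\eta\rceil$ and $k=r^b$.
    Then $n=\Theta(r^{b+3})$, so \eqref{eq:hardplant} is computed in polynomial time.
    Put $J_0=1+2D(1+\ln n)=O(r^3\ln r)$.
    For large $r$, Lemma~\ref{lem:gap} gives $J(F)\le J_0$ for every $F\in\F$ if the instance is unsatisfiable.

    Suppose it is satisfiable.
    By Lemma~\ref{lem:gap}, the first right-hand side in \eqref{eq:hard} is at least a positive constant times $r^b$ for large $r$.
    The second is at least a positive constant times $r^{b-(b+3)(1-\eta)}\ge r^{3+3\eta}$.
    The third is no smaller than the second, because $2+\ln\kappa_2\le n$ for large $r$.
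    All three eventually exceed $J_0$.

    For a rational $F$, the value $J(F)$ is computed exactly in polynomial time by solving linear equations.
    Comparing it with an integer within one of $J_0$ from above therefore decides satisfiability, since the margins just obtained tend to infinity.
\end{proof}

For single-input plants, Theorems~\ref{thm:main} and~\ref{thm:hard} match to first order in the additive loss, and in the exponents of the two ratios.
The plants \eqref{eq:hardplant} have entries of polynomial bit length but may be exponentially ill-conditioned.
By \eqref{eq:main}, this is unavoidable for a gap of $n^{1-\eta}$.

\subsection{Optimal security parameter}

Let $N^\ast(F)$ be the smallest $N\ge n+1$ with $\EV[\epsilon(N,F)]<\gamma_c$.
By Definition~\ref{def:security}, the smallest integer security parameter that makes the system secure is $\lambda^\ast(F)=\lfloor\log_2(\Upsilon\tau_c/N^\ast(F))\rfloor+1$.
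Its computable counterpart is
\begin{equation}
    N_c(F)\coloneqq\left\lfloor\left(\sqrt{\frac{J(F)}{n\gamma_c}}-\beta(F)\right)_+^2\right\rfloor+2, \qquad \lambda_c(F)\coloneqq\left\lfloor\log_2\frac{\Upsilon\tau_c}{N_c(F)}\right\rfloor+1.
    \label{eq:parameter}
\end{equation}

\begin{theorem}
\label{thm:security}
    Let $F\in\F$, and consider the attack in Definition~\ref{def:attack}.
    \begin{enumerate}
        \item Every $\lambda\ge\lambda_c(F)$ makes the system secure.
        \item As $\gamma_c\to0$, both $\gamma_cN_c(F)$ and $\gamma_cN^\ast(F)$ tend to $J(F)/n$.
        \item Let $\rho=2+\ln\kappa_2$, or $\rho=(n-1)/m$ if $m\le n-2$.
        For all $\gamma_c$ below a threshold depending on the plant, $F$, and $t_s$,
        \[
            \lambda_c(F_2)\le\lambda^\ast(F)+\lceil\log_2\rho\rceil.
        \]
    \end{enumerate}
\end{theorem}

\begin{proof}
    If $\EV[\epsilon(N,F)]<\gamma_c$, then \eqref{eq:sic} implies $N\ge N_c(F)$.
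    Hence $N^\ast(F)\ge N_c(F)$, which proves 1).
    The limit of $\gamma_cN_c(F)$ follows from \eqref{eq:parameter}.
    For fixed $\eta>0$ and small $\gamma_c$, the limit in Lemma~\ref{lem:sic} gives $N^\ast(F)\le\lceil(1+\eta)J(F)/(n\gamma_c)\rceil$, which proves 2).
    By 2) and Theorem~\ref{thm:main}, $N^\ast(F)/N_c(F_2)\to J(F)/J(F_2)<\rho$.
    Thus $N^\ast(F)\le\rho N_c(F_2)$ for small $\gamma_c$, and taking logarithms proves 3).
\end{proof}

For small $\gamma_c$, a fixed competing gain therefore saves at most $\lceil\log_2(2+\ln\kappa_2)\rceil$ bits over the $H_2$ gain.
The resulting design procedure is as follows:
1) Specify $\gamma_c$, $\tau_c$, and $\Upsilon$.
2) Compute $F_2$, and bound its loss by \eqref{eq:compare} or \eqref{eq:certificate}.
3) If the bound is too large, iterate the step in Proposition~\ref{prop:reweight}.
4) Among the gains obtained, select one with the smallest $\lambda_c$.
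The value $N_c(F)$ is close to $J(F)/(n\gamma_c)$ only when the latter is much larger than $\beta(F)^2$.
Otherwise \eqref{eq:parameter} remains secure but may be conservative.

\section{Numerical Example}
\label{sec:example}

First consider the plant in~\cite[Section~V]{teranishi2023b}, with $n=4$, $m=2$, $\gamma_c=10^{-6}$, $\tau_c=3.1536\times10^8$~s, and $\Upsilon=4.42\times10^{17}$.
The sample size $785569$ reported there corresponds to $\tr\Psi(F_2)\approx5.092$.
From \eqref{eq:certificate}, $J(F_2)\ge3.293$ and $J^\ast\le3.479$.
No stabilizing gain thus increases the asymptotic error by more than $5.7\%$.
Since $\kappa_2\le2.092$, we have $\beta(F_2)\le59$ and $N_c(F_2)\ge7.19\times10^5$, while $N_c(F)\le8.7\times10^5$ for every $F\in\F$.
Hence $\lambda_c(F_2)=68$~bit.
This confirms the value in~\cite{teranishi2023b} by a valid finite-sample bound, and no other gain lowers $\lambda_c$.

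Next consider \eqref{eq:family} with $\ell=8$, $\alpha=0.5$, and $a=0.9$, so that $n=10$.
The formulas in the proof of Lemma~\ref{lem:family} give $\tr\Psi(F_2)\approx1.049\times10^6$, $1\le J(F_2)\le1.235$, and $J(0)\approx7.066$.
As $\gamma_c\to0$, the surrogate of~\cite{teranishi2023b} predicts that $9.5\times10^{-6}/\gamma_c$ samples suffice against $F_2$.
By Theorem~\ref{thm:security}, the attacker asymptotically needs at least $0.1/\gamma_c$, a difference of more than $13$ bits.
The gain $F=0$ raises this number by a further factor of at least $5.7$, compared with the limit $(n-1)/m=9$ in Theorem~\ref{thm:main}.

\section{Conclusions}
\label{sec:conclusions}

This study compared the $H_2$ controller with the best static gain for the actual asymptotic error of a least squares attack on consecutive states under isotropic Gaussian noise.
Its additive loss in $J$ is at most $m(1+\ln\kappa_2)$, and its worst-case ratio is $(n-1)/m$ for $m\le n-2$.
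For single-input plants, no polynomial-time method improves the additive guarantee to first order unless $\mathrm{P}=\mathrm{NP}$.

Two questions remain open.
The factor $m$ is sharp for the $H_2$ gain, but we have not shown that it is necessary for every polynomial-time method when $m>1$.
We have also not determined the complexity of maximizing $J$ when $\kappa_2$ is polynomially bounded.

\begin{thebibliography}{99}

\bibitem{kogiso2015}
K.~Kogiso and T.~Fujita, ``Cyber-security enhancement of networked control systems using homomorphic encryption,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2015, pp.~6836--6843.

\bibitem{darup2021}
M.~Schulze Darup, A.~B. Alexandru, D.~E. Quevedo, and G.~J. Pappas, ``Encrypted control for networked systems: An illustrative introduction and current challenges,'' \emph{IEEE Control Syst. Mag.}, vol.~41, no.~3, pp.~58--78, 2021.

\bibitem{teranishi2023a}
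K.~Teranishi, T.~Sadamoto, A.~Chakrabortty, and K.~Kogiso, ``Designing optimal key lengths and control laws for encrypted control systems based on sample identifying complexity and deciphering time,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~4, pp.~2183--2198, 2023.

\bibitem{teranishi2023b}
K.~Teranishi and K.~Kogiso, ``Optimal controller and security parameter for encrypted control systems under least squares identification,'' \emph{IEEE Control Syst. Lett.}, vol.~7, pp.~1482--1487, 2023, arXiv:2302.12154.

\bibitem{teranishi2023c}
K.~Teranishi and K.~Kogiso, ``Optimal security parameter for encrypted control systems against eavesdropper and malicious server,'' arXiv:2303.13059, 2023.

\bibitem{park2026}
J.~Park and K.~Kogiso, ``Dynamic-key post-quantum encrypted control against system identification attacks,'' arXiv:2604.23564, 2026.

\bibitem{anderson1992}
T.~W. Anderson and N.~Kunitomo, ``Asymptotic distributions of regression and autoregression coefficients with martingale difference disturbances,'' \emph{J. Multivariate Anal.}, vol.~40, pp.~221--243, 1992.

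\bibitem{zhou2026}
Y.~Zhou and S.~Tu, ``CLT-optimal parameter error bounds for linear system identification,'' arXiv:2604.21270, 2026.

\bibitem{djehiche2021}
B.~Djehiche and O.~Mazhar, ``Non asymptotic estimation lower bounds for LTI state space models with Cram\'er-Rao and van Trees,'' arXiv:2109.08582, 2021.

\bibitem{ziemann2020}
I.~Ziemann and H.~Sandberg, ``Parameter privacy versus control performance: Fisher information regularized control,'' in \emph{Proc. American Control Conf.}, 2020.

\bibitem{fotiadis2025}
F.~Fotiadis and U.~Topcu, ``Adversarial observability and performance trade-offs in optimal control,'' arXiv:2506.19829, 2025.

\bibitem{lofberg2026}
J.~L\"ofberg, ``Static output-feedback stabilization is NP-hard,'' arXiv:2609.16886, 2026.

\bibitem{ahmadi2026}
A.~A. Ahmadi, A.~Chaudhry, I.~Narang, and Y.~Tang, ``Complexity of output feedback stabilization,'' arXiv:2609.20636, 2026.

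\bibitem{liu2026}
Z.~Liu, ``Computational complexity of static output feedback stabilization,'' arXiv:2610.00390, 2026.

\bibitem{barkai2026}
G.~Barkai and I.~Shames, ``On the NP-hardness of unconstrained static output feedback stabilization,'' arXiv:2609.38728, 2026.

\bibitem{horn2013}
R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd~ed. Cambridge Univ. Press, 2013.

\bibitem{janson1997}
S.~Janson, \emph{Gaussian Hilbert Spaces}. Cambridge Univ. Press, 1997.

\bibitem{findley2002}
D.~F. Findley and C.-Z. Wei, ``AIC, overfitting principles, and the boundedness of moments of inverse matrices for vector autoregressions and other models,'' \emph{J. Multivariate Anal.}, vol.~83, pp.~415--450, 2002.

\bibitem{yuille2003}
A.~L. Yuille and A.~Rangarajan, ``The concave-convex procedure,'' \emph{Neural Comput.}, vol.~15, no.~4, pp.~915--936, 2003.

\bibitem{schaefer1978}
T.~J. Schaefer, ``The complexity of satisfiability problems,'' in \emph{Proc. ACM Symp. Theory of Computing}, 1978, pp.~216--226.

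\bibitem{garey1979}
M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability}. W.~H. Freeman, 1979, problem LO4.

\end{thebibliography}

\end{document}
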